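# Nonconvex Low-Rank Matrix Learning in a Near-Optimal Number of Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal algorithms for low-rank learning scale to large matrices by replacing the SVD with a few block multiplications, or *passes*. For nonconvex regularizers, the known $O(1/T)$ rate of this approach bounds only the squared distance between consecutive iterates. Criticality of the limit points needs an assumption on the inner solver, whose cost is not bounded. In this paper, we give a warm-started Krylov algorithm with an $O(1/T)$ rate on the squared distance from zero to the subdifferential. It makes no such assumption, needs no gap in the spectrum, and uses a constant number of passes per iteration on average. With blocks of width proportional to the rank of the exact proximal step, it finds an $\epsilon$-stationary point in $\tilde O(\epsilon^{-5/2})$ passes. Wider blocks reduce this to $O(\epsilon^{-2})$. A lower bound for randomized algorithms matches the whole tradeoff up to logarithmic factors.

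## 1 Introduction

Collaborative filtering, image recovery and robust principal component analysis (RPCA) all fit a low-rank matrix to data. Concave penalties on the singular values are popular for this purpose because they shrink the informative components less than the nuclear norm does. Their proximal operators are explicit [5], but require an SVD.

The FaNCL algorithm of Yao, Kwok, Wang and Liu [1] replaces this SVD by a warm-started power method. Its main result [1, Corollary 3.8 and Theorem 3.9] has two parts. First, $\min_{t\le T}\|X_{t+1}-X_t\|_F^2=O(1/T)$. Second, limit points are critical, *assuming* that the inner solver returns its input only at exact fixed points. An algorithm that never moves satisfies the first part, so that rate alone does not measure stationarity. Moreover, the inner loop has no bound on its length, and its convergence requires a sufficiently large block [1, Proposition 3.5].

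Related analyses share these limitations. For nonconvex regularizers, niAPG [2] uses the same measure and the same assumption. Gu et al. [3] bound the steps when the proximal errors are summable, without counting the work needed to make them so. Attouch et al. [4] obtain convergence from a relative error condition, which is regarded as impractical in [1], [2].

In this paper, we modify FaNCL so that a version of that condition holds automatically. Let $\rho$ be the smoothness constant of the loss, $\Delta$ the initial objective gap, and $\gamma$ the threshold of the proximal operator. The algorithm tracks the singular values above $(1-g)\gamma$, where $g$ is chosen by the user. We obtain three results.

1. The squared subgradient norms are summable along the iterates, and all limit points are fixed points of the exact proximal step (Theorem 3.5). The average number of passes per iteration is $O(g^{-1/2}\log(1/g))$ as the number of iterations grows.
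2. If only the singular values above $\gamma$ are tracked, $\tilde O(\epsilon^{-5/2})$ passes suffice (Corollary 3.7).
3. Both bounds are optimal up to logarithmic factors (Theorem 4.1). In particular, the optimal worst-case rate for the squared subgradient norm after $P$ narrow passes is $\tilde\Theta(P^{-4/5})$, rather than $O(1/P)$.

Table 1 compares the guarantees.

**Table 1.** Guarantees with inexact proximal steps.

| method | regularizer | quantity with rate $O(1/T)$ | assumption on inner solver | passes per iteration |
|---|---|---|---|---|
| FaNCL [1], niAPG [2] | nonconvex | squared step | no stalling (for criticality) | no bound given |
| IPG [3] | nonconvex | squared step | summable errors | no bound given |
| niAPG [2] | convex | squared proximal mapping | summable errors | no bound given |
| Algorithm 2 | nonconvex | squared subgradient and proximal mapping | none | constant on average |

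**Notation.** Matrices are $m\times n$ unless stated otherwise. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We also use $\|X\|_{(k)}=(\sum_{i\le k}\sigma_i(X)^2)^{1/2}\le\|X\|_F$. For a subspace $\mathcal S$, $P_{\mathcal S}$ is the orthogonal projector and $P_{\mathcal S}^\perp=I-P_{\mathcal S}$. Soft-thresholding of the singular values at $c$ is denoted $S_c$. It is the proximal operator of $c\|\cdot\|_*$, and hence firmly nonexpansive. Finally, $\partial F$ is the Fréchet subdifferential, $\mathsf T_j$ is the Chebyshev polynomial of degree $j$, and $\tilde O$ hides logarithmic factors. Arithmetic is exact.

## 2 Background

### 2.1 Proximal Algorithm

We consider the problem
$$\min_X F(X)\equiv f(X)+\lambda r(X)\tag{1}$$
under the following assumptions.

- **A1.** $\nabla f$ is $\rho$-Lipschitz in the Frobenius norm.
- **A2.** $\Delta\equiv F(0)-\inf F<\infty$.

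Assumption A2 is weaker than its counterpart in [1], where $f$ is bounded below and coercive. Fix $\tau>\rho$, and put $\mu=\lambda/\tau$ and $Z(X)=X-\nabla f(X)/\tau$. The map $Z(\cdot)$ is 2-Lipschitz. The exact algorithm moves from $X$ to a point of $\operatorname{prox}_{\mu r}(Z(X))$, where $\operatorname{prox}_{\mu r}(Z)=\operatorname{Argmin}_Y\frac12\|Y-Z\|_F^2+\mu r(Y)$.

### 2.2 Nonconvex Low-Rank Regularizers

As in [1], we assume the following.

- **A3.** $r(X)=\sum_i\hat r(\sigma_i(X))$, where $\hat r\not\equiv0$ is concave and nondecreasing on $[0,\infty)$, and $\hat r(0)=0$.

This covers the capped-$\ell_1$, log-sum (LSP), SCAD and MCP penalties, and the nuclear norm. The truncated nuclear norm depends on the index $i$ and is not covered. Define
$$\gamma=\inf_{y>0}\Big\{\frac y2+\frac{\mu\hat r(y)}y\Big\}>0,\qquad\omega=\tau\gamma .\tag{2}$$
For the nuclear norm, $\omega=\lambda$. Let $\pi(s)$ be a minimizer of $\frac12(y-s)^2+\mu\hat r(y)$ over $y\ge0$. By (2), we can take $\pi(s)=0$ for $s\le\gamma$. For an SVD $Z=\sum_i\sigma_iu_iv_i^\top$, write $\pi(Z)=\sum_i\pi(\sigma_i)u_iv_i^\top$.

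**Proposition 2.1** (Generalized singular value thresholding, GSVT [5]). $\pi(Z)\in\operatorname{prox}_{\mu r}(Z)$.

### 2.3 Stationarity and Cost

We call $\Xi$ a *residual* at $X$ if $X\in\operatorname{prox}_{\mu r}(Z(X)+\Xi/\tau)$. That is, $X$ becomes an exact fixed point when the gradient is changed by $-\Xi$. The following lemma shows that residuals control the usual measures of stationarity. All proofs are in Appendix A.

**Lemma 2.2.** Let $\Xi$ be a residual at $X$.

1. $\Xi\in\partial F(X)$. If $\Xi=0$, then $X$ is critical in the sense of [1]: $0\in\nabla f(X)+\lambda(\partial\breve r(X)-\partial\tilde r(X))$ whenever $r=\breve r-\tilde r$ with $\breve r,\tilde r$ convex.
2. For $\tau'>\tau$, every value of the proximal mapping $\mathcal G_{\tau'}(X)=X-\operatorname{prox}_{(\lambda/\tau')r}(X-\nabla f(X)/\tau')$ has Frobenius norm at most $2\|\Xi\|_F/(\tau'-\tau)$.

A *pass of width $w$* chooses a matrix $X$ of rank at most $w$, and matrices $U,V$ with at most $w$ columns. It returns $f(X)$, $\nabla f(X)V$ and $\nabla f(X)^\top U$. This is how FaNCL accesses the loss.

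### 2.4 Partial SVD in Proximal Steps

Warm-started eigensolvers are widely used for convex spectral problems [6], [8], [9]. The closest analysis is by Li et al. [7], who study polynomial filters for convex problems under eigengap assumptions. Goulart et al. [10] bound the error of an approximate semidefinite projection by Ritz residuals, without a gap. Shen et al. [11] avoid the SVD for Schatten quasi-norms by updating square orthogonal factors.

Alternatively, each step can be solved from scratch by randomized block Krylov iteration [12]. Applying its gap-free guarantee directly to the proximal objective costs $\tilde O(1/\epsilon)$ passes per step, and $\tilde O(\epsilon^{-3})$ in total. Its gap-dependent guarantee costs a factor $\log(n/\epsilon)$ at every step. Matrix-vector lower bounds are known for a single fixed matrix [16], [17], but they do not add up over iterations, because successive matrices are correlated.

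## 3 Proposed Algorithm

Section 3.1 defines a subspace error that is stable under changes of the matrix. Sections 3.2 and 3.3 show that it controls the approximate GSVT and that a fixed number of passes contracts it. The algorithm and its analysis follow in Sections 3.4–3.6.

### 3.1 Singular Values Near the Threshold

Fix $g\in(0,1/2]$ and define
$$\eta=g\gamma/5,\qquad\ell_s=(1-g)\gamma+s\eta\quad(0\le s\le5),$$
so that $\ell_5=\gamma$. Let $\hat k_g(Z)$ be the number of singular values of $Z$ above $(1-g)\gamma$. Thus $\hat k_0$ is the quantity $\hat k$ of [1]. Singular values may lie anywhere between these levels.

We measure the quality of a subspace $\mathcal S\subseteq\mathbb R^n$ by
$$\operatorname{err}(Z,\mathcal S)=\|S_{\ell_3}(Z)P_{\mathcal S}^\perp\|_F=\Big(\sum_i(\sigma_i-\ell_3)_+^2\operatorname{dist}(v_i,\mathcal S)^2\Big)^{1/2}.$$
Unlike a subspace angle, this is 1-Lipschitz in $Z$, even when singular values collide or cross the threshold.

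### 3.2 Approximate GSVT

Given a subspace $\mathcal K$, we approximate $\pi(Z)$ by $\pi(ZP_{\mathcal K})$, as in [1]. Although $\pi$ may be discontinuous, the following proposition shows that the result is exact for a nearby matrix.

**Proposition 3.1.** For all $Z$ and $\mathcal K$, there is a matrix $E$ with
$$\pi(ZP_{\mathcal K})=\pi(Z+E),\qquad\|E\|_F\le(10/g)^{3/2}\operatorname{err}(Z,\mathcal K).$$

### 3.3 Inexact Proximal Step

Let $\mathcal K_q(Z,\mathcal S)=\sum_{i=0}^q(Z^\top Z)^i\mathcal S$. Block Lanczos gives a basis of this space, and its image under $Z$, in $2q+1$ passes of width $\dim\mathcal S$. Let $\mathcal R(Z,\mathcal K)$ be the span of the right singular vectors of $ZP_{\mathcal K}$ with singular value above $\ell_0$. By interlacing, $\dim\mathcal R(Z,\mathcal K)\le\hat k_g(Z)$. We fix
$$q=\lceil2g^{-1/2}\log_2(12/g)\rceil .$$

**Proposition 3.2.** Suppose that $\|ZP_{\mathcal S}^\perp\|_2\le\ell_2$, and let $\mathcal K=\mathcal K_q(Z,\mathcal S)$. Then
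$$\operatorname{err}(Z,\mathcal K)\le\tfrac{g^2}{72}\operatorname{err}(Z,\mathcal S),\qquad\operatorname{err}(Z,\mathcal R(Z,\mathcal K))\le\tfrac12\operatorname{err}(Z,\mathcal S).$$

The hypothesis says that $\mathcal S$ misses no large singular direction entirely. It is supplied by an occasional random start.

> **Algorithm 1** Deflate$(Z,\delta)$
>
> 1. Let $p$ be the least positive integer with $\mathsf T_{2p}(1+g/20)\ge360n^5/(g\delta)^2$.
> 2. **for** $j=1,2,4,\dots$ **do**
> 3. &emsp; If $j\ge n$, return $\mathcal R(Z,\mathbb R^n)$.
> 4. &emsp; Draw a standard Gaussian $G\in\mathbb R^{n\times j}$ and set $\mathcal A=\mathcal R(Z,\mathcal K_p(Z,\operatorname{span}G))$.
> 5. &emsp; If $\dim\mathcal A<j$, return $\mathcal A$.

**Proposition 3.3.** Algorithm 1 uses $O(g^{-1/2}\log^2(n/(g\delta)))$ passes of width at most $\max\{1,2\hat k_g(Z)\}$. With probability at least $1-\delta$, its output satisfies $\|ZP_{\mathcal A}^\perp\|_2\le\ell_1$ and $\operatorname{err}(Z,\mathcal A)\le\eta$.

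### 3.4 The Complete Procedure

Algorithm 2 keeps the deflation space $\mathcal A$ until the iterate has moved by $\eta/2$, and updates a second space $\mathcal V_t$ at every step. It has no descent test and no inner stopping rule.

> **Algorithm 2** Proximal algorithm with Krylov tracking
>
> **Input:** $\tau>\rho$, $g\in(0,1/2]$, $\delta\in(0,1)$.
>
> 1. Set $X_1=0$, $\mathcal V_1=\{0\}$ and $\xi_1=\eta$.
> 2. **for** $t=1,\dots,T$ **do**
> 3. &emsp; Let $Z_t=Z(X_t)$, used only through products.
> 4. &emsp; If $t\in\{1,2,4,\dots\}$ or $\|X_t-X_{\rm ref}\|_F>\eta/2$, set $\mathcal A=\text{Deflate}(Z_t,\delta/(2t^2))$ and $X_{\rm ref}=X_t$.
> 5. &emsp; Set $\mathcal K=\mathcal K_q(Z_t,\mathcal A+\mathcal V_t)$.
> 6. &emsp; Set $X_{t+1}=\pi(Z_tP_{\mathcal K})$ and $\mathcal V_{t+1}=\mathcal R(Z_t,\mathcal K)$.
> 7. &emsp; Set $\xi_{t+1}=\xi_t/2+2\|X_{t+1}-X_t\|_F$.
> 8. Return the $X_t$ with the smallest $\xi_t$ among $2\le t\le T+1$.

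The following properties hold for every outcome of the random choices.

**Proposition 3.4.** In Algorithm 2:

1. $F(X_{t+1})\le F(X_t)-\frac{\tau-\rho}2\|X_{t+1}-X_t\|_F^2$.
2. Deflate is called at most $1+\log_2T+\frac2\eta\sqrt{2T\Delta/(\tau-\rho)}$ times.
3. Every pass has width at most $\max\{1,2\max_t\hat k_g(Z_t)\}$.
4. If $f$ is bounded below, then $\hat k_g(Z_t)\le37\tau(f(0)-\inf f)/\omega^2$ for all $t$.

Thus $T$ iterations cost $(2q+1)T+\tilde O(\sqrt T)$ passes. For example, $q=13$ when $g=1/2$. Under the assumptions of [1], the width is bounded independently of $T$.

### 3.5 Convergence Analysis

The following theorem is the main result.

**Theorem 3.5.** Under A1–A3, the iterates of Algorithm 2 satisfy the following.

1. With probability at least $1-\delta$, each $X_t$ with $t\ge2$ has a residual $\Xi_t$ with $\|\Xi_t\|_F\le\tau\xi_t$, and
$$\sum_{t\ge2}\|\Xi_t\|_F^2\le\tau^2\sum_{t\ge2}\xi_t^2\le\tau^2\Big(\eta^2+\frac{32\Delta}{\tau-\rho}\Big).\tag{3}$$
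2. Almost surely, every limit point $X_*$ satisfies $X_*\in\operatorname{prox}_{\mu r}(Z(X_*))$, and is therefore critical.
3. Almost surely, if $F$ has the Kurdyka–Łojasiewicz (KL) property [4] at a limit point, then the whole sequence converges with finite length. In this case, the smallest squared residual among the first $T$ iterates is $o(1/T^2)$.

By Lemma 2.2, the output $X$ has $\operatorname{dist}(0,\partial F(X))^2=O(1/T)$ and $\|\mathcal G_{\tau'}(X)\|_F^2=O(1/T)$. The second quantity is the measure that [1, Section 3.5] could not use with nonconvex $r$ and inexact steps. Limit points exist whenever $f$ is coercive, by Proposition 3.4(1).

**Corollary 3.6.** Let $\tau=2\rho$, $T=\lceil(128\rho\Delta+g^2\omega^2)/\epsilon^2\rceil$ and $L=\log(nT/(g\delta))$. With probability at least $1-\delta$, the output has a residual of Frobenius norm at most $\epsilon$. The total number of passes is
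$$O\Big(\frac T{\sqrt g}\log\frac1g+\frac{L^2}{\sqrt g}\Big[\log(2T)+T\min\Big\{1,\frac\epsilon{g\omega}\Big\}\Big]\Big).$$

For fixed $g$, the first term dominates as $\epsilon\to0$. It is of order $\rho\Delta/\epsilon^2$, with no dependence on the dimension.

### 3.6 Narrow Blocks

When many singular values lie just below $\gamma$, $\hat k_g$ can be much larger than $\hat k_0$. A small increase of the threshold avoids tracking them.

**Corollary 3.7.** Let $\tau=2\rho$, let $k\ge1$ be an integer, and let $\epsilon\le\omega\sqrt k$. Put $\nu=\epsilon/(2\tau\sqrt k)$. Run Algorithm 2 as in Corollary 3.6, with accuracy $\epsilon/4$, regularizer $r+(\nu/\mu)\|\cdot\|_*$ and $g=\nu/(\gamma+\nu)$. It uses
$$\tilde O\Big(\Big(1+\frac{\rho\Delta}{\epsilon^2}\Big)\Big(\frac{\omega\sqrt k}\epsilon\Big)^{1/2}\Big)$$
passes of width at most $\max\{1,2\max_t\hat k_0(Z_t)\}$, where $\hat k_0$ refers to the original threshold. With probability at least $1-\delta$, the output $X$ has a residual $\Xi$ for the original problem with $\|\Xi\|_{(k)}\le\epsilon$. If $k\ge\hat k_0(Z(X))$, then also $\|\Xi\|_F\le\epsilon$.

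The last condition is the block-size condition of [1, Proposition 3.5], needed here only at the output.

## 4 Lower Bound

We now show that the cost of the singular value computations cannot be amortized further. We use one more assumption.

- **A4.** $\hat r$ is differentiable on $[0,\infty)$, and $\lambda\hat r'$ is $(\rho/2)$-Lipschitz.

This holds for the nuclear norm, and for LSP, SCAD and MCP with curvature at most $\rho/2$. By (2), it implies $\omega=\lambda\hat r'(0)$.

Take $\tau=2\rho$. Let $\mathcal F(k,g)$ be the class of coercive losses that satisfy A1, have $F(0)-\inf F\le\Delta$, and obey
$$\hat k_g(Z(X))\le\operatorname{rank}X+2k\quad\text{for all }X.$$
On this class, an exact proximal step adds at most $2k$ directions, and the rest of the spectrum has a relative margin $g$. The case $g=0$ requires no margin.

**Theorem 4.1.** There are absolute constants $c,C>0$ with the following property. Assume A3 and A4. Let $k,w\ge1$ be integers, $0\le g\le1/256$, $0<\epsilon\le c\,\omega\sqrt k$ and $\Delta\ge Ck\omega^2/\rho$. Then there is a distribution on $\mathcal F(k,g)$, with $m=n$ polynomial in $k$, $w$ and $\rho\Delta/\epsilon^2$, on which every randomized algorithm using at most
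$$c\,\frac{\rho\Delta}{\epsilon^2}\min\Big\{\frac1{\sqrt g},\Big(\frac{\omega\sqrt k}\epsilon\Big)^{1/2}\Big\}\tag{4}$$
passes of width $w$ fails with probability at least $1/2$. Here, failure means that $\|\Xi\|_{(k)}>\epsilon$ for every $\Xi\in\partial F(X)$ at the output $X$.

On $\mathcal F(k,g)$, our iterates satisfy $\hat k_g(Z_t)\le2kt$ by induction, so their width is at most $4kT$. Hence, for $w\ge4kT$, the better of Corollaries 3.6 and 3.7 matches (4) up to logarithmic factors. For fixed $g>0$ and small $\epsilon$, the loss in the leading term is only $\log(1/g)$.

The hard instances have bounded $\Delta$, while $f(0)-\inf f$ grows with $n$. The theorem therefore does not conflict with Proposition 3.4(4). The proof adapts the zero-chain method of Carmon et al. [14], and their idea of placing slow linear links between nonconvex ones [15]. Here each slow link is created by the regularizer, through a leading singular vector.

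## 5 Applications

**Matrix completion.** Let $f(X)=\frac12\|\mathcal P_\Omega(X-O)\|_F^2$, with $|\Omega|$ observed entries. This loss is not coercive when an entry is missing, but A1 and A2 hold with $\rho=1$. The sparse plus low-rank structure of $Z_t$ [20], [1] makes a pass cost $O(w|\Omega|+(m+n)w^2)$. Steps 5–7 then cost $O(qw|\Omega|+(m+n)q^2w^2)$. For fixed $g$, this has the same form as one inner iteration of FaNCL.

**RPCA.** Eliminating the sparse component gives $f(X)=\min_S\frac12\|X+S-O\|_F^2+\upsilon\|S\|_1$. This function is nonnegative and has a 1-Lipschitz gradient, so Theorem 3.5 applies.

## 6 Conclusion

We showed that a warm-started partial SVD attains the stationarity rate of the exact proximal algorithm, at a constant average number of passes per iteration. We also determined the optimal number of passes up to logarithmic factors. The guarantees concern Algorithm 2, not the unmodified FaNCL or its accelerated variant, and we have not evaluated it experimentally. It remains open whether the logarithmic factors can be removed.

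## Appendix A: Proofs

Auxiliary symbols are local to each subsection.

### A.1 Lemma 2.2

Expanding the squares shows that $\Xi$ is a residual at $X$ if and only if
$$\lambda r(Y)\ge\lambda r(X)+\langle\Xi-\nabla f(X),Y-X\rangle-\tfrac\tau2\|Y-X\|_F^2\quad\text{for all }Y.\tag{5}$$
Hence $\Xi\in\partial F(X)$. If $\Xi=0$ and $S\in\partial\tilde r(X)$, then (5) makes $S-\nabla f(X)/\lambda$ a Fréchet subgradient of $\breve r$. As $\breve r$ is convex, it is a subgradient. This proves the first part.

For the second part, let $Y=X-\mathcal G_{\tau'}(X)$. Comparing $Y$ with $X$ in the proximal objective gives
$$\langle\nabla f(X),Y-X\rangle+\tfrac{\tau'}2\|Y-X\|_F^2+\lambda r(Y)\le\lambda r(X).$$
Together with (5), this yields $\frac{\tau'-\tau}2\|Y-X\|_F^2\le\langle\Xi,X-Y\rangle$. ∎

### A.2 Proposition 3.1

Write $P=P_{\mathcal K}$, $c=\ell_4$, $W=S_c(Z)$, $\hat W=S_c(ZP)$, $D=W-\hat W$ and $C=Z-W$. Then $\|C\|_2\le c$.

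*Bounding $D$.* The function $\phi(Y)=\frac12\|Y-Z\|_F^2+c\|Y\|_*$ is 1-strongly convex with minimizer $W$. Its minimizer over $\{Y:Y=YP\}$ is $\hat W$. Since $\|WP\|_*\le\|W\|_*$,
$$\tfrac12\|D\|_F^2\le\phi(WP)-\phi(W)\le\langle Z,WP^\perp\rangle=\sum_i\sigma_i(\sigma_i-c)_+\operatorname{dist}(v_i,\mathcal K)^2 .$$
For $\sigma>c$, we have $\sigma(\sigma-c)\le\frac c\eta(\sigma-\ell_3)^2\le\frac5g(\sigma-\ell_3)^2$. Therefore
$$\|D\|_F\le\sqrt{10/g}\,\operatorname{err}(Z,\mathcal K).$$

*Constructing $E$.* Let $U\Sigma V^\top$ be the part of the SVD of $ZP$ with singular values above $\gamma$. Put $Q=I-UU^\top$ and $Q'=I-VV^\top$. From $ZV=U\Sigma$ and $U^\top ZP=\Sigma V^\top$, we get
$$Z=U\Sigma V^\top+UU^\top ZP^\perp+QZQ'.$$
Set $E=-UU^\top ZP^\perp-QDQ'$. Since $Z=\hat W+C+D$,
$$Z+E=U\Sigma V^\top+Q(\hat W+C)Q'.$$
The last term has spectral norm at most $(\gamma-c)+c=\gamma$, and its row and column spaces are orthogonal to those of the first term. Hence $\pi(Z+E)=\pi(ZP)$.

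*Bounding $E$.* As $\hat WP^\perp=0$, we have $U^\top ZP^\perp=U^\top DP^\perp+U^\top CP^\perp$. Also $U^\top=(\Sigma-cI)^{-1}V^\top\hat W^\top$, with $\|(\Sigma-cI)^{-1}\|_2\le1/\eta$. Thus
$$\eta\|U^\top CP^\perp\|_F\le\|D^\top C\|_F+\|W^\top CP^\perp\|_F .$$
Now $W^\top C=c\sum_i(\sigma_i-c)_+v_iv_i^\top$, so the last norm equals $c\|WP^\perp\|_F=c\|DP^\perp\|_F$. It follows that
$$\|E\|_F\le(2+2c/\eta)\|D\|_F=(10/g)\|D\|_F .\qquad∎$$

### A.3 Proposition 3.2

The next two lemmas are variants of the classical Chebyshev and Ritz-vector estimates [13]. Let $M=Z^\top Z$, and let $v$ be a unit vector with $Mv=\sigma^2v$.

**Lemma A.1.** If $\|ZP_{\mathcal S}^\perp\|_2\le b<\sigma$ with $b>0$, then $\operatorname{dist}(v,\mathcal K_q(Z,\mathcal S))\le\operatorname{dist}(v,\mathcal S)/\mathsf T_{2q}(\sigma/b)$.

*Proof.* Write $P=P_{\mathcal S}$ and $N=P^\perp MP^\perp$, so $0\preceq N\preceq b^2I$. As $\mathcal S\subseteq\mathcal K_i$, we have $N\mathcal K_i\subseteq\mathcal K_{i+1}$. The eigenvalue equation gives
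$$(\sigma^2I-N)P^\perp v=P^\perp MPv\in\mathcal K_1 .$$
The polynomial $p(x)=\mathsf T_{2q}(\sqrt x/b)/\mathsf T_{2q}(\sigma/b)$ has degree $q$, and $1-p(x)$ is divisible by $\sigma^2-x$. Hence $(I-p(N))P^\perp v\in\mathcal K_q$, and so $v-p(N)P^\perp v\in\mathcal K_q$. Finally, $\|p(N)\|_2\le1/\mathsf T_{2q}(\sigma/b)$. ∎

**Lemma A.2.** If $\|ZP_{\mathcal K}^\perp\|_2\le\gamma$ and $\sigma\ge\ell_{1/2}$, then $\operatorname{dist}(v,\mathcal R(Z,\mathcal K))\le(6/g)\operatorname{dist}(v,\mathcal K)$.

*Proof.* Let $e=P_{\mathcal K}^\perp v$ and $Q=P_{\mathcal K}-P_{\mathcal R(Z,\mathcal K)}$. Then $\|ZQ\|_2\le\ell_0$ and $QMP_{\mathcal K}=QMQ$. Applying $Q$ to the eigenvalue equation gives
$$(\sigma^2I-QMQ)Qv=(ZQ)^\top Ze .$$
Since $\sigma^2-\ell_0^2\ge\eta\ell_0$, we obtain $\|Qv\|\le(\gamma/\eta)\|e\|=(5/g)\|e\|$. The required distance is at most $\|e\|+\|Qv\|$. ∎

Only singular values $\sigma>\ell_3$ contribute to $\operatorname{err}$, and for these $\sigma/\ell_2\ge1+g/5$. Using $\mathsf T_j(1+x)\ge\frac12(1+\sqrt{2x})^j$,
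$$\mathsf T_{2q}(1+g/5)\ge\tfrac12(1+\sqrt g)^q\ge\tfrac12\,2^{q\sqrt g}\ge72/g^2 .$$
Lemma A.1 with $b=\ell_2$ gives the first inequality of the proposition. Since $\mathcal K\supseteq\mathcal S$, Lemma A.2 applies, and gives the second with the factor $g/12\le1/2$. ∎

### A.4 Proposition 3.3

The loop stops at the latest when $j>\hat k_g(Z)$ or $j\ge n$. Also $p=O(g^{-1/2}\log(n/(g\delta)))$. This gives the bounds on cost and width. If step 3 returns, the conclusions are immediate.

Consider a stage with $j<n$. Let $V_j$ hold the top $j$ eigenvectors of $M=Z^\top Z$, and put $H=V_j^\top G$. By Markov's inequality, $\|G\|_F^2\le2n^3/\delta$ except with probability $\delta/(2n)$. The distance of each row of $H$ from the span of the others is the absolute value of a standard Gaussian. Except with probability $\delta/(2n)$, all these distances exceed $\delta/(2n^2)$, and then $\|H^{-1}\|_F\le2n^{5/2}/\delta$. Thus, with probability at least $1-\delta$, at every stage $H$ is invertible and
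$$\|x\|\le\Lambda\|V_j^\top x\|\quad\text{for all }x\in\operatorname{span}G,\qquad\Lambda=3n^4/\delta^2 .$$
Let $\Theta=\mathsf T_{2p}(1+g/20)\ge120n\Lambda/g^2$ and $\mathcal K=\mathcal K_p(Z,\operatorname{span}G)$.

Suppose first that $\sigma_j\ge\ell_{1/4}$. For nonzero $x\in\operatorname{span}G$, the vector $y=\mathsf T_{2p}(M^{1/2}/\ell_0)x$ lies in $\mathcal K$, and
$$y^\top(M-\ell_0^2I)y\ge\ell_0^2\big(\tfrac g{10}\Theta^2-\Lambda^2\big)\|V_j^\top x\|^2>0 .$$
By the Courant–Fischer theorem, $\dim\mathcal A\ge j$, and the loop continues.

Hence $\sigma_j<\ell_{1/4}$ when step 5 returns. For each $\sigma_i>\ell_{1/2}$, choose $x\in\operatorname{span}G$ with $V_jV_j^\top x=v_i$. Then $\|x-v_i\|\le\Lambda$, and $x-v_i$ involves only singular values below $\ell_{1/4}$. Apply $\mathsf T_{2p}(M^{1/2}/\ell_{1/4})$ to $x$. Since $\mathsf T_{2p}(y)/y$ increases for $y\ge1$,
$$\operatorname{dist}(v_i,\mathcal K)\le\frac\Lambda{\mathsf T_{2p}(\sigma_i/\ell_{1/4})}\le\frac{2\gamma\Lambda}{\Theta\sigma_i}.$$
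So $\|S_{\ell_{1/2}}(Z)P_{\mathcal K}^\perp\|_F\le2\gamma\Lambda\sqrt n/\Theta\le g\eta/12$. In particular, $\|ZP_{\mathcal K}^\perp\|_2\le\ell_{1/2}+g\eta/12\le\gamma$. Lemma A.2 now gives $\|S_{\ell_{1/2}}(Z)P_{\mathcal A}^\perp\|_F\le\eta/2$, which implies both conclusions. ∎

### A.5 Proposition 3.4

Let $d_t=\|X_{t+1}-X_t\|_F$.

(1) By Proposition 2.1, $X_{t+1}$ minimizes $\frac12\|Y-Z_t\|_F^2+\mu r(Y)$ over $Y=YP_{\mathcal K}$. The row space of $X_t$ lies in $\mathcal V_t\subseteq\mathcal K$, so $X_t$ is feasible. Comparing the two and using A1 gives the claim. Consequently,
$$\sum_td_t^2\le2\Delta/(\tau-\rho).\tag{6}$$

(2) Each call caused by movement follows a path of length more than $\eta/2$ since the previous call. By (6), the total length is at most $\sqrt{2T\Delta/(\tau-\rho)}$.

(3) Both $\mathcal A$ and $\mathcal V_t$ have dimension at most $\max_t\hat k_g(Z_t)$, and $\operatorname{rank}X_t\le\dim\mathcal V_t$. Proposition 3.3 covers the calls to Deflate.

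(4) Let $\Delta_f=f(0)-\inf f$. From $F(X_t)\le f(0)$, we get $\lambda r(X_t)\le\Delta_f$ and $\|\nabla f(X_t)\|_F^2\le2\rho\Delta_f$. By (2), $\lambda\hat r(\gamma/4)\ge7\omega^2/(32\tau)$. So $X_t$ has at most $32\tau\Delta_f/(7\omega^2)$ singular values above $\gamma/4$, and $\nabla f(X_t)/\tau$ has at most $32\rho\Delta_f/\omega^2$. Weyl's inequality and $\ell_0\ge\gamma/2$ finish the proof. ∎

### A.6 Theorem 3.5

(1) With probability at least $1-\sum_t\delta/(2t^2)\ge1-\delta$, every call to Deflate succeeds. After step 4, we have $\|Z_t-Z(X_{\rm ref})\|_F\le\eta$. Hence $\|Z_tP_{\mathcal A}^\perp\|_2\le\ell_2$, and Proposition 3.2 applies at every iteration.

Let $e_t=\operatorname{err}(Z_t,\mathcal A+\mathcal V_t)$, with the current $\mathcal A$. Then $e_1\le\eta$, and
$$e_{t+1}\le\operatorname{err}(Z_t,\mathcal V_{t+1})+\|Z_{t+1}-Z_t\|_F\le e_t/2+2d_t .$$
Thus $e_t\le\xi_t$. By Propositions 3.1 and 3.2, $X_{t+1}=\pi(Z_t+E_t)$ with
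$$\|E_t\|_F\le(10/g)^{3/2}(g^2/72)e_t\le\xi_t/2 .$$
Put $\Xi_{t+1}=\tau(Z_t-Z_{t+1}+E_t)$. Then
$$X_{t+1}=\pi(Z_{t+1}+\Xi_{t+1}/\tau),\qquad\|\Xi_{t+1}\|_F\le\tau\xi_{t+1}.\tag{7}$$
Summing $\xi_{t+1}^2\le\xi_t^2/2+8d_t^2$ gives $\sum_{t\ge2}\xi_t^2\le\eta^2+16\sum_td_t^2$. With (6), this proves (3).

(2) By the Borel–Cantelli lemma, almost surely only finitely many calls fail. Let $t_0$ be a later power of two. For the analysis, restart the recursion with $\xi_{t_0}=\eta$. The argument above gives (7) for $t\ge t_0$, and $\xi_t\to0$.

Suppose $X_{t_j}\to X_*$. As $r$ is lower semicontinuous, we may pass to the limit in (5). This shows that $0$ is a residual at $X_*$. Taking $Y=X_*$ in (5) also gives $r(X_{t_j})\to r(X_*)$, so $F(X_t)$ decreases to $F(X_*)$.

(3) We follow the argument of [4], with $\xi_t$ in place of the last step length. If $F(X_t)=F(X_*)$ for some $t$, the sequence is constant from then on and $\xi_t$ decays geometrically.

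Otherwise, the KL property provides a neighborhood $\mathcal U$ of $X_*$ and a continuous concave increasing $\varphi$, with $\varphi(0)=0$, such that
$$\varphi'(F(X_t)-F(X_*))\operatorname{dist}(0,\partial F(X_t))\ge1$$
for all large $t$ with $X_t\in\mathcal U$. Put $\varphi_t=\varphi(F(X_t)-F(X_*))$ and $K=2\tau/(\tau-\rho)$. Concavity, Proposition 3.4(1) and (7) give $d_t^2\le K\xi_t(\varphi_t-\varphi_{t+1})$. Thus $d_t\le\xi_t/8+2K(\varphi_t-\varphi_{t+1})$, and
$$\xi_{t+1}\le\tfrac34\xi_t+4K(\varphi_t-\varphi_{t+1}).$$
If $X_{t_1},\dots,X_{t_2}\in\mathcal U$, summation gives
$$2\sum_{t=t_1}^{t_2}d_t\le\sum_{t=t_1}^{t_2}\xi_{t+1}\le3\xi_{t_1}+16K\varphi_{t_1}.$$
Choose $t_1$ large with $X_{t_1}$ close to $X_*$. By induction, the iterates then stay in $\mathcal U$. So $\sum_td_t$ and $\sum_t\xi_t$ are finite, and $\min_{T/2<t\le T}\xi_t=o(1/T)$. ∎

### A.7 Corollaries 3.6 and 3.7

For $\tau=2\rho$, the right side of (3) is at most $128\rho\Delta+g^2\omega^2\le T\epsilon^2$. By Proposition 3.4(2), Deflate is called at most $1+\log_2T+3T\epsilon/(g\omega)$ times, and it is never called more than $T$ times. Proposition 3.3 gives Corollary 3.6.

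In Corollary 3.7, the modified regularizer satisfies A3, and its initial gap is at most $\Delta$. Its threshold is $\gamma+\nu$, and its scalar proximal map can be taken as $\pi_\nu(s)=\pi((s-\nu)_+)$. The lowest level is $(1-g)(\gamma+\nu)=\gamma$, which gives the width. Moreover, $g\le1/2$, $1/g\le3\omega\sqrt k/\epsilon$ and $g\tau(\gamma+\nu)\le\epsilon$. Corollary 3.6 then gives the number of passes.

By (7), the output is $X=\pi_\nu(\tilde Z)$, where $\tilde Z=Z(X)+\Xi'/\tau$ and $\|\Xi'\|_F\le\epsilon/4$. For an SVD $\tilde Z=\sum_is_iu_iv_i^\top$, let
$$N=\sum_i\min\{\nu,(s_i-\gamma)_+\}u_iv_i^\top .$$
Then $X=\pi(\tilde Z-N)$, so $\Xi=\Xi'-\tau N$ is a residual for the original problem. As $\tau\|N\|_{(k)}\le\epsilon/2$, we have $\|\Xi\|_{(k)}\le\epsilon$.

If $\hat k_0(Z(X))\le k$, Mirsky's inequality $\|\sigma(A)-\sigma(B)\|\le\|A-B\|_F$ gives $\tau\|N\|_F\le\tau\nu\sqrt k+\|\Xi'\|_F$. Hence $\|\Xi\|_F\le\epsilon$. ∎

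### A.8 Theorem 4.1

We first construct a hard fixed-point problem and then reduce the theorem to it.

#### A.8.1 Construction

Fix an integer $N\ge1$ and numbers $s,g$ with $0<300s\le g\le1/256$. Put $h=\lfloor1/(16\sqrt g)\rfloor\ge1$ and $d=3h$. We work in the orthogonal sum
$$\operatorname{span}(e_1,e_2)\oplus H_0\oplus H_1\oplus\dots\oplus H_d,\qquad\dim H_i=D,$$
where $D$ is chosen below.

Independently, draw Haar isometries $O_i:H_i\to H_{i+1}$ for $1\le i<d$, and uniformly random orthonormal families $\mathbf c_1,\dots,\mathbf c_N\in H_0$ and $q_{1,1},\dots,q_{N,1}\in H_1$. Define
$$q_{j,i+1}=O_iq_{j,i},\qquad\mathbf a_j=\frac1{\sqrt h}\sum_{i=1}^hq_{j,i},\qquad\mathbf b_j=\frac1{\sqrt h}\sum_{i=2h+1}^{3h}q_{j,i}.$$

Let $J=I-\mathsf L/4$, where $\mathsf L$ is the Laplacian of the path on $d$ vertices. The eigenvalues of $J$ are $\cos^2(\pi l/(2d))$ for $0\le l<d$, and its top eigenvector is constant.

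Let $A$ be the symmetric matrix that vanishes on $e_1,e_2,H_0$ and is block tridiagonal on $H_1,\dots,H_d$, with blocks $A_{ii}=(1-g)J_{ii}I$ and $A_{i+1,i}=(1-g)O_i/4$. Then $\|A\|_2=1-g$, and $A$ acts as $(1-g)J$ on each family $(q_{j,i})_{i\le d}$. Put
$$B=A+(1+g)e_1e_1^\top+2e_2e_2^\top .$$

Choose smooth nondecreasing functions $\Psi$ and $\Phi$ as follows.

- $\Psi=0$ on $(-\infty,1]$, $\Psi=1$ on $[2,\infty)$, and $\Psi'\le2$.
- $\Phi=0$ on $(-\infty,-2]$, $\Phi'\le1$, $\Phi'=1$ on $[-1,1]$, and $\Phi'=0$ on $[2,\infty)$. Hence $0\le\Phi\le4$.

Let $K_1=252$, $K_2=300$ and $K_3=4K_1K_2+28$. With $c_0=3$, define
$$\begin{aligned}\Gamma(a,b,c)=\sum_{j=1}^N\Big\{&K_3\Phi(2c_j-3)+6\Psi(c_j)\Phi(c_{j-1})\\&+\Psi(c_{j-1})(1-\Psi(c_j))\big[K_1K_2\Phi(a_j/K_2)+6\Psi(b_j)\Phi(c_j)\big]\Big\}.\end{aligned}$$
Each variable occurs in at most two summands. So there is an absolute constant $C_0\ge1$ with $0\le\Gamma\le C_0N$, $\|\nabla\Gamma\|\le C_0\sqrt N$ and $\|\nabla^2\Gamma\|_2\le C_0$.

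For a matrix $Y$, define the coordinates
$$a_j=\mathbf a_j^\top Ye_1/s,\qquad b_j=\mathbf b_j^\top Ye_1/s,\qquad c_j=\mathbf c_j^\top Ye_2/s.$$
With $\Pi=e_1e_1^\top+e_2e_2^\top$ and $R=4+3C_0s\sqrt N$, let
$$\chi(Y)=s^2\big(1-\Psi(\|Y\Pi\|_F/R)\big)\Gamma(a,b,c).$$
Since $R\ge s\sqrt N$, the product rule shows that $\|\nabla\chi\|_F\le3C_0s\sqrt N$, and that $\nabla\chi$ is Lipschitz with an absolute constant. Also, $\nabla\chi$ is supported on the first two columns.

Call $Y$ a *solution* if
$$\|Y-S_1(B+\nabla\chi(Y))\|_F\le s .$$

#### A.8.2 Every solution reaches the end of the chain

**Lemma A.3.** Every solution has $\|Y\|_F<R$ and $c_N>2$.

*Proof.* Since $S_1(A)=0$, we have $\|Y\|_F\le s+\|B-A\|_F+\|\nabla\chi(Y)\|_F<R$. The cutoff is therefore inactive. Writing subscripts for partial derivatives, $\nabla\chi(Y)=p_1e_1^\top+p_2e_2^\top$, where
$$p_1=s\sum_j(\Gamma_{a_j}\mathbf a_j+\Gamma_{b_j}\mathbf b_j),\qquad p_2=s\sum_j\Gamma_{c_j}\mathbf c_j .$$
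The matrix $M=B+\nabla\chi(Y)$ is block diagonal. Its block on $\operatorname{span}(e_2)\oplus H_0$ is $(2e_2+p_2)e_2^\top$. Its other block is $M_1=A+ze_1^\top$, with $z=(1+g)e_1+p_1$. Each coordinate $a_j,b_j,c_j$ of $Y$ is within 1 of the same coordinate of $S_1(M)$.

*The second column.* Thresholding the rank-one block gives
$$|c_j-\theta\,\Gamma_{c_j}|\le1,\qquad\theta=1-(4+\|p_2\|^2)^{-1/2}\in[\tfrac12,1).\tag{8}$$
The only negative term in $\Gamma_{c_j}$ comes from differentiating $1-\Psi(c_j)$, and it is at least $-2(4K_1K_2+24)$. If $c_j\in[1,2]$, then $\Gamma_{c_j}\ge2K_3-2(4K_1K_2+24)=8$. By (8), this forces $c_j\ge3$, a contradiction.

Hence each index is *on* ($c_j>2$) or *off* ($c_j<1$). In both cases $\Psi'(c_j)=0$, so all terms of $\Gamma_{c_j}$ are nonnegative. By (8), an off index satisfies
$$c_j\in[-1,1),\qquad\Phi'(c_j)=1,\qquad\Gamma_{c_j}<4.\tag{9}$$
If $j$ were off and $j+1$ on, we would have $\Gamma_{c_j}\ge6$. Thus the on indices form an initial segment containing 0.

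Suppose that $N$ is off, and let $j$ be the first off index. Only the $j$th bracket in $\Gamma$ has a nonzero coefficient, so
$$p_1=s(\alpha\mathbf a_j+\beta\mathbf b_j),\qquad\alpha=K_1\Phi'(a_j/K_2)\in[0,252],\qquad\beta=6\Psi'(b_j)\Phi(c_j)\in[0,48].$$
In particular, $\|p_1\|\le300s\le g$.

*The first column.* We have $\sigma_2(M_1)\le1-g$, while $\sigma=\sigma_1(M_1)\in[1+g,1+2g]$. Let $G=(\sigma^2I-A^2)^{-1}$, which is positive definite with $\|G\|_2\le1/(4g)$. Since $M_1M_1^\top=A^2+zz^\top$, the top left singular vector is $u=Gz/\|Gz\|$, and $u^\top z=1/\|Gz\|$. Therefore
$$S_1(M_1)e_1=(1-1/\sigma)uu^\top z=\kappa g\,Gz,\qquad\kappa=\frac{1-1/\sigma}{g\|Gz\|^2}.$$
Here $\|Gz\|^2=(1+g)^2/\sigma^4+\|Gp_1\|^2\in[0.96,17/16]$, so $\kappa\in[1/2,3]$. It follows that $|a_j|\le1+\frac34\cdot300\le K_2$, and hence $\alpha=K_1$.

Both $\mathbf a_j$ and $\mathbf b_j$ have inner product $1/\sqrt3$ with the unit vector $d^{-1/2}\sum_iq_{j,i}$. On this vector, $G$ has eigenvalue at least $1/(7g)$. On its orthogonal complement in $\operatorname{span}(q_{j,i})_i$, the norm of $G$ is at most $1/\sin^2(\pi/(2d))\le d^2$. Thus
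$$g\,\mathbf b_j^\top G\mathbf a_j\ge\tfrac1{21}-\tfrac23gd^2\ge\tfrac1{21}-\tfrac6{256}\ge\tfrac1{42}.$$
As $\beta\,\mathbf b_j^\top G\mathbf b_j\ge0$, we get $b_j\ge\frac12\cdot\frac{252}{42}-1=2$. Then $\Gamma_{c_j}\ge6\Psi(b_j)\Phi'(c_j)=6$, which contradicts (9). ∎

#### A.8.3 Each link takes $h$ rounds

In a *round*, an algorithm submits a matrix $Y$ and at most $w'$ vectors. It receives $\chi(Y)$, $\nabla\chi(Y)$ and the products of $A$ with these vectors.

**Lemma A.4.** For some $D$ polynomial in $N$, $h$, $w'$ and $R/s$, every randomized algorithm submits no solution in its first $Nh$ rounds, with probability at least $1/2$.

*Proof.* Divide the rounds into $N$ phases of length $h$. Let $\chi_j$ be $\chi$ with $b_j$ and $c_j,\dots,c_N$ replaced by zero. It depends only on $\mathbf a_l$ for $l\le j$, and on $\mathbf b_l,\mathbf c_l$ for $l<j$. We analyze a simulated run that answers with $\chi_j$ in phase $j$.

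Call a round of phase $j$ *bad* if $\|Y\Pi\|_F\le2R$ and one of $|b_j|,|c_j|,\dots,|c_N|$ is at least $1/2$. In any other round, $\chi=\chi_j$ near $Y$, and $Y$ is not a solution by Lemma A.3. If the simulated run has no bad round, it coincides with the real run. So it suffices to bound the probability of a bad round in the simulation.

*The transcript.* We record the algorithm's random seed and the following information.

- In each round, we first make at most $w'$ forward queries $x\mapsto O_ix$ to each $O_i$, and then at most $w'$ backward queries $y\mapsto O_i^\top y$. These determine the requested products with $A$.
- At the start of phase $j$, we disclose $q_{j,1}$ and query $O_iq_{j,i}$ for $i<h$.
- At the end of phase $j$, we query $O_iq_{j,i}$ for $i\ge h$ and disclose $\mathbf c_j$.

The transcript then determines all simulated answers.

Let $\mathcal N_i\subseteq H_i$ be the span of the forward queries to $O_i$ and the answers to its backward queries. Its dimension is at most $W=N(2hw'+1)$. Conditionally on the transcript, the $O_i$ are independent, and each is a Haar isometry from $\mathcal N_i^\perp$ onto $(O_i\mathcal N_i)^\perp$. This follows by induction on the queries: revealing the image of one fixed unit vector under a Haar isometry, or under its inverse, leaves a Haar isometry between the two complements. Conditioning of this kind is also used in [16].

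Take $D>W$ and put $\zeta=W/(D-W)$. During phase $j$, let $\mathcal E\subseteq H_{i+1}$ be any subspace of dimension at most $W$ that is determined by the current transcript. Condition on the transcript and on $O_1,\dots,O_{i-1}$, which fixes $q_{j,i}$. The vector $O_iP_{\mathcal N_i}^\perp q_{j,i}$ is then uniform on a centered sphere of radius at most 1, in dimension at least $D-W$. Hence
$$\mathbb E\|P_{\mathcal E}q_{j,i+1}\|^2\le\mathbb E\|P_{\mathcal N_i}q_{j,i}\|^2+\zeta.\tag{10}$$

*Progress within a phase.* Let $m_{t,i}=\mathbb E\|P_{\mathcal N_i}q_{j,i}\|^2$ after $t$ rounds of phase $j$. For $i\ge h$, the initial $\mathcal N_i$ is fixed before $q_{j,1}$ is disclosed. Given that earlier transcript and all the isometries, $q_{j,i}$ is uniform on a unit sphere in dimension $D-j+1$. Thus $m_{0,i}\le\zeta$.

In a forward step, the new $\mathcal N_i$ is determined before the answers arrive. Applying (10) with index $i-1$ bounds the new expectation by $m_{t,i-1}+\zeta$.

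In a backward step, the new $O_i\mathcal N_i$ is determined before the answers arrive, and $\|P_{\mathcal N_i}q_{j,i}\|=\|P_{O_i\mathcal N_i}q_{j,i+1}\|$. Applying (10) with index $i$ adds at most $\zeta$.

Therefore $m_{t+1,i}\le m_{t,i-1}+2\zeta$, and
$$m_{t,i}\le(2t+1)\zeta\qquad\text{for }h+t\le i<d.\tag{11}$$

*Bad rounds.* Each $Y$ of phase $j$ is chosen after $t\le h-1$ rounds. For $2h<i\le3h$, let $\mathcal E_i$ be the span of the $H_i$-component of $Ye_1$. By (10) and (11), $\mathbb E\|P_{\mathcal E_i}q_{j,i}\|^2\le2h\zeta$. Let $\mathbf 1$ indicate the event $\|Y\Pi\|_F\le2R$. The Cauchy–Schwarz inequality gives
$$\mathbb E[\mathbf 1\,b_j^2]\le\frac{4R^2}{s^2h}\sum_{i>2h}\mathbb E\|P_{\mathcal E_i}q_{j,i}\|^2\le\frac{8R^2h\zeta}{s^2}.$$
For $l\ge j$, the vector $\mathbf c_l$ is conditionally uniform on a unit sphere in dimension $D-j+1$, so $\mathbb E[\mathbf 1\,c_l^2]\le4R^2\zeta/s^2$. By Markov's inequality and a union bound, some round is bad with probability at most
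$$16Nh(2h+N)R^2\zeta/s^2 .$$
This is at most $1/2$ for a polynomial choice of $D$. ∎

#### A.8.4 Completing the proof

*Nuclear norm.* For a matrix $X$ with $k\times k$ blocks, each of the size of $B$, let $\bar X$ be the average of its diagonal blocks. Define
$$f_0(X)=\tfrac12\|X-I_k\otimes B\|_F^2-k\chi(\bar X),\qquad F_0=f_0+\|\cdot\|_* .$$
Then $\nabla f_0(X)=X-I_k\otimes M$, where $M=B+\nabla\chi(\bar X)$. The function $f_0$ is coercive, and $\nabla f_0$ is $L_0$-Lipschitz for an absolute constant $L_0$. As $M-A$ has rank at most 2,
$$\sigma_{2k+1}(I_k\otimes M)\le1-g.\tag{12}$$
Using $0\le\chi\le C_0Ns^2$,
$$F_0(0)-\inf F_0\le\tfrac k2\|S_1(B)\|_F^2+kC_0Ns^2\le k(1+C_0Ns^2).\tag{13}$$
A pass of width $w$ can be simulated by one round with $Y=\bar X$ and $w'=3kw$. Indeed, $\langle X,I_k\otimes A\rangle$ needs at most $kw$ products with $A$, and $\|B\|_F$ is deterministic.

Suppose that $\Xi\in\partial F_0(X)$ and $\|\Xi\|_{(k)}\le s\sqrt k/3$. Then $X=S_1(I_k\otimes M+\Xi)$. Since $\sigma_k(\Xi)\le g$, (12) and Weyl's inequality give $\operatorname{rank}X\le3k$. So $E=X-I_k\otimes S_1(M)$ has rank at most $5k$. By firm nonexpansiveness,
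$$\|E\|_F^2\le\langle E,\Xi\rangle\le\|E\|_F\|\Xi\|_{(5k)}\le\sqrt5\,\|E\|_F\|\Xi\|_{(k)} .$$
Hence $\|\bar X-S_1(M)\|_F\le\|E\|_F/\sqrt k\le s$, and $\bar X$ is a solution. Treating the output as one more round, Lemma A.4 shows that $Nh-1$ passes fail to find such an $X$ with probability at least $1/2$.

*General regularizers.* We move the concave part of the regularizer into the loss, reversing the device of [18]. Let $\psi(y)=\omega y-\lambda\hat r(y)$, which is nonnegative for $y\ge0$. By A3 and A4, both $\psi(|y|)$ and $\frac\rho4y^2-\psi(|y|)$ are convex and differentiable.

By Lewis's theorem [19], a convex differentiable absolutely symmetric function of the singular values is a convex differentiable function of the matrix. Its gradient has the same singular vectors as the matrix. Therefore $\omega\|X\|_*-\lambda r(X)$ has the gradient $\sum_i\psi'(\sigma_i)u_iv_i^\top$, and this gradient is $(\rho/2)$-Lipschitz. As $\psi'(0)=0$, its row space lies in that of $X$.

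Now let $g$ denote the parameter of the theorem. Apply the construction with
$$s=\frac{3\epsilon}{\omega\sqrt k},\qquad\bar g=\max\{g,300s\},\qquad N=\Big\lfloor\frac{\rho\Delta}{36L_0C_0\epsilon^2}\Big\rfloor ,$$
using $\bar g$ in place of its parameter $g$. For small $c$ and $C\ge4L_0$, we have $\bar g\le1/256$ and $N\ge2$. With $\varsigma=2L_0\omega/\rho$, set
$$f(X)=\varsigma\omega f_0(X/\varsigma)+\omega\|X\|_*-\lambda r(X).$$
This loss is coercive and satisfies A1. We have $F(X)=\varsigma\omega F_0(X/\varsigma)$, so (13) bounds the initial gap by $\Delta$. The matrix $Z(X)$ is the sum of $\gamma(I_k\otimes M)$, with $M$ evaluated at $X/\varsigma$, and a matrix whose row space lies in that of $X$. By (12), $f\in\mathcal F(k,g)$.

A pass for $f$ is computable from a pass for $f_0$, and $\partial F(X)=\omega\,\partial F_0(X/\varsigma)$. So $Nh-1$ passes fail with probability at least $1/2$. Since $h\ge1/(32\sqrt{\bar g})$, this number is at least (4) when $c$ is small enough.

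Finally, $N$, $h$ and $R/s$ are polynomially bounded in $\rho\Delta/\epsilon^2$. Hence the dimension $n=k(2+(d+1)D)$ is polynomial in $k$, $w$ and $\rho\Delta/\epsilon^2$. ∎
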